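\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[left=25mm,right=25mm,top=25mm,bottom=30mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the limit theorems for the self-normalized Wilcoxon
change-point test under long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Betken's theorem on the asymptotic null distribution
of the self-normalized Wilcoxon change-point statistic for long-range dependent
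data. Earlier proofs rest on a uniform reduction principle for the
two-parameter empirical process, which is established by chaining. We replace
it by a deterministic inequality, proved by a telescoping sum. The inequality
turns a variance bound at a single point into an approximation of all ranks at
once, and the theorem then follows from the classical non-central limit theorem
for partial sums. The approximation holds for arbitrary means, so it also gives
consistency and the limit under local alternatives. No assumption is added, and
every Hermite rank is covered.
\end{abstract}

\section{Introduction}

Let the observations $X_1,\ldots,X_n$ be of the form
\begin{align*}
X_i=\mu_i+\eps_i,\qquad \eps_i=G(\xi_i),
\end{align*}
with unknown constants $\mu_i$ and a measurable function $G:\R\to\R$. Here
$(\xi_i)_{i\ge1}$ is a stationary Gaussian sequence with standard normal
marginals and autocovariances
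\begin{align*}
\rho(k)\sim k^{-D}L(k),\qquad k\to\infty,
\end{align*}
for some $0<D<1$ and a slowly varying function $L$. The distribution function
$F$ of $\eps_i$ is assumed to be continuous. The change-point problem is to
decide between
\begin{align*}
H:\ \mu_1=\ldots=\mu_n
\qquad\text{and}\qquad
A:\ \mu_1=\ldots=\mu_k\neq\mu_{k+1}=\ldots=\mu_n\ \text{ for some }k<n.
\end{align*}

Wilcoxon-type tests for this problem use the ranks
$R_i=\sum_{j=1}^n1_{\{X_j\le X_i\}}$. Their asymptotics are governed by the
expansion
\begin{align}\label{hermite}
1_{\{\eps_i\le x\}}-F(x)=\sum_{q=m}^\infty\frac{J_q(x)}{q!}H_q(\xi_i),
\qquad J_q(x)=\E\left(H_q(\xi_1)1_{\{\eps_1\le x\}}\right),
\end{align}
in the Hermite polynomials $H_q$. The Hermite rank $m$ is the least $q\ge1$ for
which $J_q$ is not identically zero. We assume throughout that $mD<1$. The
relation $\E(H_p(\xi_i)H_q(\xi_j))=1_{\{p=q\}}\,q!\,\rho(i-j)^q$ and Karamata's
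theorem then give
\begin{align}\label{dn}
d_n^2:=\Var\Big(\sum_{j=1}^nH_m(\xi_j)\Big)
=m!\sum_{i,j=1}^n\rho(i-j)^m\sim\kappa\,n^{2-mD}L(n)^m
\end{align}
with a constant $\kappa>0$. In particular, $\sqrt n=o(d_n)$ and $d_n=o(n)$.
Partial sums obey the following theorem of \citet{DM} and \citet{T75,T79}.

\begin{theoremA}
Let $\varphi$ be measurable with $\E\varphi(\xi_1)^2<\infty$. Suppose that
$\E(\varphi(\xi_1)H_q(\xi_1))$ equals $0$ for $0\le q<m$ and equals
$\alpha\neq0$ for $q=m$. Then
\begin{align*}
\frac1{d_n}\sum_{i=1}^{\lfloor n\lambda\rfloor}\varphi(\xi_i)
\toD\frac{\alpha}{m!}Z_m(\lambda)\qquad\text{in }D[0,1].
\end{align*}
The Hermite process $Z_m$ has continuous paths and covariance function
$\frac12(s^{2-mD}+t^{2-mD}-|t-s|^{2-mD})$. Its values are $m$-fold
Wiener--It\^o integrals with respect to one Brownian motion.
\end{theoremA}

Theorem A does not apply to ranks, since each of them depends on the whole
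sample. The counterpart for ranks concerns the Wilcoxon process
\begin{align*}
W_n(\lambda)=\frac1{nd_n}\Big(\frac{\lfloor n\lambda\rfloor}{n}\sum_{i=1}^nR_i
-\sum_{i=1}^{\lfloor n\lambda\rfloor}R_i\Big),\qquad 0\le\lambda\le1.
\end{align*}
Its limit was found by \citet{DRT13} under $H$ and by \citet{DRT17} under local
alternatives. Both papers start from the empirical process invariance principle
of \citet{DT}. That result combines Theorem A with a chaining argument, which
shows that the partial sums of the terms $q>m$ in \eqref{hermite} are
negligible uniformly in $x$ and in the number of summands. \citet{BW} treat
general rank scores by means of a weighted version of this uniform reduction
principle. \citet{DRW} avoid empirical processes for two-sample $U$-statistics
whose kernels have summable Hermite coefficients, but they also show that the
Wilcoxon kernel violates their condition. None of these results is used below.

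\section{Main Results}

The scale $d_n$ is unknown in practice. Self-normalization removes it by
dividing by a second functional of the same data. The method goes back to
\citet{Lobato}. It was adapted to change-point problems by \citet{SZ} and to
the CUSUM test under long-range dependence by \citet{Shao}. \citet{Betken}
applied it to ranks as follows. Put
\begin{align*}
S_t(j,k)=\sum_{h=j}^t\left(R_h-\bar R_{j,k}\right),\qquad
\bar R_{j,k}=\frac1{k-j+1}\sum_{h=j}^kR_h,
\end{align*}
and
\begin{align*}
G_n(k)=\frac{\left|\sum_{i=1}^kR_i-\frac kn\sum_{i=1}^nR_i\right|}
{\left\{\frac1n\sum_{t=1}^kS_t^2(1,k)
+\frac1n\sum_{t=k+1}^nS_t^2(k+1,n)\right\}^{1/2}}.
\end{align*}
For fixed $0<\tau_1<\tau_2<1$, the test statistic is
\begin{align*}
T_n(\tau_1,\tau_2)=\max_{\lfloor n\tau_1\rfloor\le k\le\lfloor n\tau_2\rfloor}G_n(k).
\end{align*}
To describe its limits, define for a function $w$ on $[0,1]$
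\begin{align*}
V_w(r;r_1,r_2)&=w(r)-w(r_1)-\frac{r-r_1}{r_2-r_1}\{w(r_2)-w(r_1)\},\\
N_w(\lambda)&=\int_0^\lambda V_w(r;0,\lambda)^2\,dr
+\int_\lambda^1V_w(r;\lambda,1)^2\,dr.
\end{align*}
Thus $V_w$ is the deviation of $w$ from a chord. It is linear in $w$ and
vanishes for affine $w$.

The three theorems below are due to \citet{Betken}; our contribution is their
proof. The assumptions of Section 1 are in force in all of them. The main
theorem gives the limit under the hypothesis.

\begin{theorem}\label{null}
Suppose that $\int_\R J_m\,dF\neq0$. Under $H$,
\begin{align*}
T_n(\tau_1,\tau_2)\toD\sup_{\lambda\in[\tau_1,\tau_2]}
\frac{|Z_m(\lambda)-\lambda Z_m(1)|}{N_{Z_m}(\lambda)^{1/2}}.
\end{align*}
\end{theorem}

For the alternatives, fix $0<\tau<1$, put $k^*=\lfloor n\tau\rfloor$ and let
\begin{align*}
A_{\tau,h_n}:\ \mu_i=\mu+h_n1_{\{i>k^*\}},\qquad i=1,\ldots,n.
\end{align*}
A shift of fixed height inside the testing region is detected with probability
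tending to one.

\begin{theorem}\label{fixed}
Let $\tau\in[\tau_1,\tau_2]$ and $h_n=\Delta\neq0$. Under $A_{\tau,h_n}$,
$T_n(\tau_1,\tau_2)\toP\infty$.
\end{theorem}

The condition $\tau\in[\tau_1,\tau_2]$ is tacit in the original proof, which
begins with $T_n(\tau_1,\tau_2)\ge G_n(k^*)$. We shall see that it cannot be
dropped. Shifts of order $d_n/n$ produce a drift proportional to
$\delta_\tau(\lambda)=\min(\lambda,\tau)-\lambda\tau$.

\begin{theorem}\label{local}
Suppose that $\int_\R J_m\,dF\neq0$, that $F$ has a bounded density $f$, and
that $nh_n/d_n\to c\in\R$. Under $A_{\tau,h_n}$,
\begin{align*}
T_n(\tau_1,\tau_2)\toD\sup_{\lambda\in[\tau_1,\tau_2]}
\frac{|W^*(\lambda)|}{N_{W^*}(\lambda)^{1/2}},
\end{align*}
where
\begin{align*}
W^*(\lambda)=\frac1{m!}\left(Z_m(\lambda)-\lambda Z_m(1)\right)\int_\R J_m\,dF
+c\,\delta_\tau(\lambda)\int_\R f^2(x)\,dx.
\end{align*}
\end{theorem}

The difficulty in Theorem \ref{null} is that $R_i/n=F_n(X_i)$, where $F_n$ is
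the empirical distribution function of $X_1,\ldots,X_n$. At a fixed point $x$,
a variance computation shows that $F_n(x)$ is close to its Hermite expansion
$\Phi_n(x)$ truncated at order $m$. The ranks, however, evaluate $F_n$ at random
points, and the earlier proofs therefore bound $\sup_x|F_n(x)-\Phi_n(x)|$. We
observe that the average $\int|F_n-\Phi_n|\,dF_n$ suffices, and that by the
chain rule this average equals $\int|F_n-\Phi_n|\,d\Phi_n$ up to $1/(2n)$. The
new integrator is a random linear combination of non-random measures, so
Fubini's theorem leads back to fixed $x$. Neither chaining nor a maximal
inequality nor a two-parameter limit theorem is needed for this. Apart from
textbook facts, we quote only Theorem A, on which the earlier proofs rely as
well.

Several ingredients are borrowed. The function $\Phi_n$ and the variance bound
at a fixed point come from \citet{T75} and \citet{DT}. Linearizing ranks around
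$F(X_i)$ is classical; see \citet{CS} and, under long-range dependence,
\citet{KM}. Lemma \ref{telescope} adapts the piecewise integration behind the
computing formula for the Cram\'er--von Mises statistic \citep[see][]{AD} to an
absolute value and a non-monotone integrator. That the test statistic is a
functional of $W_n$, with a denominator that degenerates only on piecewise
affine paths, was observed by \citet{Betken}. Her paper also contains critical
values and simulations.

\section{Proofs}

We abbreviate
\begin{align*}
J=\frac{J_m}{m!},\qquad Z=Z_m,\qquad \eta_j=H_m(\xi_j).
\end{align*}
A bar denotes an average over $1,\ldots,n$, and $\|\cdot\|$ is the supremum
norm. For numbers $a_1,\ldots,a_n$ let
$C[a_i](\lambda)=\sum_{i\le\lfloor n\lambda\rfloor}(\bar a-a_i)$, so that
$W_n=d_n^{-1}C[R_i/n]$. The map $C$ is linear, vanishes on constant sequences
and satisfies
\begin{align}\label{cusum}
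\|C[a_i]\|\le2\max_{k\le n}\Big|\sum_{i=1}^ka_i\Big|\le2\sum_{i=1}^n|a_i|.
\end{align}

We note two consequences of $\rho(k)\to0$. First, the Gaussian sequence
$(\xi_i)$ is ergodic. Hence, for bounded measurable $u$,
\begin{align}\label{ergodic}
\max_{k\le n}\Big|\sum_{i=1}^k\left(u(\eps_i)-\E u(\eps_1)\right)\Big|=o(n)
\qquad\text{almost surely.}
\end{align}
Second, $X_1,\ldots,X_n$ are almost surely distinct. Indeed, $|\rho(k)|=1$ for
some $k\ge1$ would force $|\rho(lk)|=1$ for all $l$. So for $i\neq j$ the
conditional law of $\xi_j$ given $\xi_i$ has a density, while the level sets of
$G$ are Lebesgue null because $F$ is continuous.

All three theorems rest on Lemma \ref{ranks}, which we deduce from a
deterministic inequality.

\begin{lemma}\label{telescope}
Let $x_1<\ldots<x_n$ have empirical distribution function $F_n$. Let
$\Phi:\R\to\R$ be continuous and of bounded variation, with $\Phi(-\infty)=0$
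and $\Phi(\infty)=1$. Then
\begin{align*}
\sum_{i=1}^n\Big|\frac in-\Phi(x_i)\Big|\le\frac12+n\int_\R|F_n-\Phi|\,d\Phi.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{telescope}]
Put $x_0=-\infty$, $x_{n+1}=\infty$ and $\psi(u)=u|u|/2$, so that
$\psi'(u)=|u|$. Between $x_i$ and $x_{i+1}$ we have $F_n=i/n$. The chain rule
therefore gives
\begin{align*}
\int_\R|F_n-\Phi|\,d\Phi
&=\sum_{i=0}^n\left\{\psi\left(\tfrac in-\Phi(x_i)\right)
-\psi\left(\tfrac in-\Phi(x_{i+1})\right)\right\}\\
&=\sum_{i=1}^n\left\{\psi\left(\tfrac in-\Phi(x_i)\right)
-\psi\left(\tfrac{i-1}n-\Phi(x_i)\right)\right\}
=\sum_{i=1}^n\int_0^{1/n}\left|\tfrac in-\Phi(x_i)-s\right|ds,
\end{align*}
as the terms at $x_0$ and $x_{n+1}$ equal $\psi(0)=0$. The $i$-th integral is
at least $\frac1n|\frac in-\Phi(x_i)|-\frac1{2n^2}$.
\end{proof}

\begin{lemma}\label{ranks}
For arbitrary constants $\mu_1,\ldots,\mu_n$ define
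\begin{align*}
\Phi_n(x)=\frac1n\sum_{j=1}^n\left\{F(x-\mu_j)+J(x-\mu_j)\eta_j\right\},
\qquad e_n=\Big(\sum_{i,j=1}^n|\rho(i-j)|^{m+1}\Big)^{1/2}.
\end{align*}
Then
\begin{align*}
\E\sum_{i=1}^n\Big|\frac{R_i}n-\Phi_n(X_i)\Big|\le\frac12+e_n=o(d_n).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ranks}]
Let $g=n(F_n-\Phi_n)$. By \eqref{hermite}, for each fixed $x$,
\begin{align}\label{pointwise}
\E g(x)^2=\sum_{i,j=1}^n\sum_{q>m}
\frac{J_q(x-\mu_i)J_q(x-\mu_j)}{q!}\rho(i-j)^q\le\frac{e_n^2}4.
\end{align}
Here we used $|\rho|\le1$, the Cauchy--Schwarz inequality and Parseval's
identity $\sum_{q\ge1}J_q(y)^2/q!=F(y)(1-F(y))\le\frac14$.

Next, $J$ is the distribution function of the signed measure
$B\mapsto\E(\eta_11_{\{\eps_1\in B\}})/m!$, which has no atoms and total mass
$0$. Since $\E\eta_1^2=m!$, its total variation measure $\nu$ satisfies
$\nu(\R)\le\E|\eta_1|/m!\le1/\sqrt{m!}$. Thus Lemma \ref{telescope} applies
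almost surely to $\Phi_n$ and the ordered sample, and it yields
\begin{align*}
\sum_{i=1}^n\Big|\frac{R_i}n-\Phi_n(X_i)\Big|
\le\frac12+\frac1n\sum_{j=1}^n\left\{\int_\R|g(x+\mu_j)|\,dF(x)
+\int_\R|\eta_j\,g(x+\mu_j)|\,d\nu(x)\right\}.
\end{align*}
The measures $dF$ and $\nu$ are not random. By Fubini's theorem, the
Cauchy--Schwarz inequality and \eqref{pointwise}, each of the two integrals has
expectation at most $e_n/2$. This proves the inequality.

Finally, for any $\gamma>0$ we have $0\le\rho(k)\le\gamma$ for all but finitely
many $k$. Hence $e_n^2\le\gamma d_n^2+O(n)$ by \eqref{dn}, and $e_n=o(d_n)$
follows from $n=o(d_n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
\emph{Step 1: the Wilcoxon process.} Under $H$ we have
$\Phi_n(X_i)=F(\eps_i)+J(\eps_i)\bar\eta$. By Lemma \ref{ranks} and
\eqref{cusum},
\begin{align}\label{linear}
W_n=d_n^{-1}C[F(\eps_i)]+d_n^{-1}\bar\eta\,C[J(\eps_i)]+o_P(1)
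\end{align}
in the supremum norm. The second term is $o_P(1)$, because
$\bar\eta=O_P(d_n/n)$ by \eqref{dn} and $\|C[J(\eps_i)]\|=o(n)$ almost surely
by \eqref{ergodic}. For the first term, let $\varphi=\frac12-F\circ G$. Then
$\E\varphi(\xi_1)=0$, and the identity
$1-F(\eps_1)=\int1_{\{\eps_1\le x\}}\,dF(x)$ gives
$\E(\varphi(\xi_1)H_q(\xi_1))=\int J_q\,dF$ for $q\ge1$. So Theorem A applies
to $\varphi$, and
\begin{align}\label{limit}
W_n\toD W,\qquad W(\lambda)=a\left(Z(\lambda)-\lambda Z(1)\right),
\qquad a=\int_\R J\,dF\neq0.
\end{align}

\emph{Step 2: the self-normalizer.} For $0\le j<t\le k\le n$,
\begin{align*}
S_t(j+1,k)=\sum_{h=j+1}^t(R_h-\bar R)-\frac{t-j}{k-j}\sum_{h=j+1}^k(R_h-\bar R)
=-nd_nV_{W_n}\left(\tfrac tn;\tfrac jn,\tfrac kn\right).
\end{align*}
With $k=\lfloor n\lambda\rfloor$ it follows that
\begin{align}\label{ratio}
G_n(k)=\frac{|W_n(\lambda)|}{N_{n,W_n}(\lambda)^{1/2}},\qquad
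N_{n,w}(\lambda):=\frac1n\sum_{t=1}^kV_w\left(\tfrac tn;0,\tfrac kn\right)^2
+\frac1n\sum_{t=k+1}^nV_w\left(\tfrac tn;\tfrac kn,1\right)^2.
\end{align}
If $w$ is continuous and $\|w_n-w\|\to0$, then
\begin{align}\label{riemann}
N_{n,w_n}\longrightarrow N_w\qquad\text{uniformly on }[\tau_1,\tau_2].
\end{align}
Indeed, replacing $w_n$ by $w$ changes each $V$ in \eqref{ratio} by at most
$2\|w_n-w\|$. What remains are Riemann sums of $V_w(r;0,\lambda)^2$ and
$V_w(r;\lambda,1)^2$, which are uniformly continuous in
$(r,\lambda)\in[0,1]\times[\tau_1/2,\tau_2]$. If, in addition, the continuous
function $N_w$ has no zero in $[\tau_1,\tau_2]$, we obtain
\begin{align}\label{continuity}
\sup_{[\tau_1,\tau_2]}\frac{|w_n|}{N_{n,w_n}^{1/2}}\longrightarrow
\sup_{[\tau_1,\tau_2]}\frac{|w|}{N_w^{1/2}}.
\end{align}

\emph{Step 3: the limiting denominator.} If $N_W(\lambda)=0$ for some
$\lambda\in[\tau_1,\tau_2]$, then $W$, and hence $Z$, is affine on
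$[0,\tau_1]$. As $Z(0)=0$, this has probability zero provided that, for each
fixed $t\in(0,1]$,
\begin{align}\label{nonzero}
Q:=Z(t)-2Z(t/2)\neq0\qquad\text{almost surely.}
\end{align}
Now $Q$ lies in the $m$-th Wiener chaos and $\E Q^2=t^{2-mD}(2^{mD}-1)>0$.
Such a variable even has a density \citep{Shigekawa}, but for \eqref{nonzero}
a standard induction on the order is enough, the case of order $0$ being
trivial. Expand $Q$ in products of Hermite polynomials of independent standard
normal variables, and let $\zeta$ be one of the variables that occur. Then
$Q=\sum_{q=0}^mQ_qH_q(\zeta)$, where $Q_q$ lies in the chaos of order $m-q$ of
the other variables and $\E Q_q^2>0$ for some $q\ge1$. By induction this $Q_q$
is almost surely non-zero. Given the other variables, $Q$ is therefore a
non-zero polynomial in $\zeta$. It has finitely many roots, which proves
\eqref{nonzero}.

Convergence in $D[0,1]$ to a continuous function is uniform. So by
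\eqref{limit}, \eqref{ratio} and \eqref{continuity}, the extended continuous
mapping theorem \citep[Theorem 18.11]{vdV} gives
$T_n(\tau_1,\tau_2)\toD\sup_{[\tau_1,\tau_2]}|W|/N_W^{1/2}$. Since
$N_W=a^2N_Z$, the factor $|a|$ cancels.
\end{proof}

Under $A_{\tau,h_n}$ we may take $\mu=0$, as a common shift does not change the
ranks. We call $\{1,\ldots,k^*\}$ and $\{k^*+1,\ldots,n\}$ the two blocks. By
\eqref{dn} and by direct summation, respectively,
\begin{align}\label{blocks}
B_n:=\Big|\sum_{j=1}^{k^*}\eta_j\Big|+\Big|\sum_{j=k^*+1}^n\eta_j\Big|=O_P(d_n),
\qquad
\left\|n^{-1}C[1_{\{i>k^*\}}]-\delta_\tau\right\|\longrightarrow0.
\end{align}

\begin{proof}[Proof of Theorem \ref{fixed}]
The part of $\Phi_n$ that involves $J$ is bounded by $\|J\|B_n/n=o_P(1)$. Hence
Lemma \ref{ranks} gives
\begin{align*}
\sum_{i=1}^n\Big|\frac{R_i}n-u_i(\eps_i)\Big|=o_P(n),\qquad
u_i(y)=\tau F(y+\mu_i)+(1-\tau)F(y+\mu_i-\Delta).
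\end{align*}
Let $\eps'$ be an independent copy of $\eps_1$. Since $\eps'-\eps_1$ has a
continuous symmetric law, $\E F(\eps_1\pm\Delta)=\frac12\pm\theta$ with
$|\theta|=\frac12P(|\eps'-\eps_1|\le|\Delta|)>0$. Consequently,
$\E u_i(\eps_i)=\frac12-(1-\tau)\theta+\theta1_{\{i>k^*\}}$. The function $u_i$
depends only on the block of $i$. So \eqref{cusum}, \eqref{ergodic} and
\eqref{blocks} show that
\begin{align*}
w_n:=\frac{d_n}nW_n=\frac1nC[R_i/n]\toP\theta\delta_\tau\qquad\text{uniformly.}
\end{align*}
The ratio in \eqref{ratio} is unchanged when $W_n$ is replaced by $w_n$. At
$\lambda=\tau$ its numerator then tends to $|\theta|\tau(1-\tau)>0$ in
probability. Its denominator tends to $0$ by \eqref{riemann}, because
$\delta_\tau$ is affine on $[0,\tau]$ and on $[\tau,1]$. Thus
$T_n(\tau_1,\tau_2)\ge G_n(k^*)\toP\infty$.
\end{proof}

If $\tau\notin[\tau_1,\tau_2]$, then $N_{\delta_\tau}$ has no zero in
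$[\tau_1,\tau_2]$. The same argument and \eqref{continuity} then show that
$T_n(\tau_1,\tau_2)$ has a finite limit in probability.

\begin{proof}[Proof of Theorem \ref{local}]
Write
$\Phi_n(X_i)=F(\eps_i)+J(\eps_i)\bar\eta+(\mu_i-\bar\mu)f(\eps_i)+r_i+s_i$,
where
\begin{align*}
r_i&=\frac1n\sum_{j=1}^n
\left\{F(\eps_i+\mu_i-\mu_j)-F(\eps_i)-(\mu_i-\mu_j)f(\eps_i)\right\},\\
s_i&=\frac1n\sum_{j=1}^n\left\{J(\eps_i+\mu_i-\mu_j)-J(\eps_i)\right\}\eta_j.
\end{align*}
For given $i$, the difference $\mu_i-\mu_j$ is $0$ on the block of $i$ and is
constant, equal to $h_n$ or $-h_n$, on the other block. The function $F$ is
Lipschitz and $F'(\eps_1)=f(\eps_1)$ almost surely. By dominated convergence,
$\E|F(\eps_1+h)-F(\eps_1)-hf(\eps_1)|=o(|h|)$ as $h\to0$, and so
$\E\sum_i|r_i|=o(d_n)$. The function $J$ is continuous and vanishes at
$\pm\infty$, so it is uniformly continuous. Therefore
\begin{align*}
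\sum_{i=1}^n|s_i|\le B_n\sup_{|x-y|\le|h_n|}|J(x)-J(y)|=o_P(d_n).
\end{align*}

By Lemma \ref{ranks} and \eqref{cusum}, the expansion \eqref{linear} now holds
with the additional term $d_n^{-1}C[(\mu_i-\bar\mu)f(\eps_i)]$. The factor
$\mu_i-\bar\mu$ is $O(d_n/n)$ and constant on each block. Hence
\eqref{ergodic} allows us to replace $f(\eps_i)$ by its mean $\int f^2(x)\,dx$
at a cost of $o_P(1)$. By \eqref{blocks}, the additional term thus converges
uniformly, in probability, to $c\,\delta_\tau\int f^2(x)\,dx$. Together with
Step 1 this gives $W_n\toD W^*$.

Let $t=\min(\tau,\tau_1)$. As $\delta_\tau$ is affine on $[0,t]$, a zero of
$N_{W^*}$ in $[\tau_1,\tau_2]$ would make $Z$ affine on $[0,t]$. This has
probability zero by \eqref{nonzero}. The assertion follows from \eqref{ratio}
and \eqref{continuity}, as in the proof of Theorem \ref{null}.
\end{proof}

\end{document}
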